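\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}

\title{Uniform Propagation of Chaos for weakly coupled scalar diffusions,
with constants independent of the internal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ scalar diffusions with internal drift $b_0$, mean field interaction $b_1$ and noise coefficient $b_2>0$, under local Lipschitz and non-explosion conditions. Let $\theta$ be the integral over $x$ of the total variation of $b_1(x,\cdot)$ divided by $b_2(x)^2$. We prove that if $\theta$ is below an absolute constant, then propagation of chaos is uniform in time. The error is $O(N^{-1/2})$ for continuous observables of bounded variation, and $O(N^{-1})$ in total variation for the law of a particle. The constants are absolute, and no confinement, recurrence or mixing is required of $b_0$. For globally Lipschitz coefficients, bounded interaction and positive recurrent internal dynamics, we find the exact threshold: uniform propagation of chaos, without a rate, holds whenever $\theta\leq2$, and the constant $2$ cannot be increased. We end with an application to neural networks of Wilson--Cowan type.
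\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov equation, uniform propagation of chaos, one-dimensional diffusion, weighted singular integral, neural network.

\smallskip
\noindent\textbf{AMS Subject Classification:} 60K35, 60J60, 42B20, 92B20.

\section{Introduction}

In this paper we bound, uniformly in time, the distance between a system of scalar interacting diffusions and its mean field limit. The internal dynamics of the particles does not enter the bounds. The only quantitative hypothesis compares the interaction with the noise.

The particles, which we also call neurons, obey
\begin{equation}\label{particles}
X^j_t=X^j_0+\int_0^t\Big(b_0(X^j_s)+\frac1N\sum_{k=1}^Nb_1(X^j_s,X^k_s)\Big)ds+\int_0^tb_2(X^j_s)\,dW^j_s .
\end{equation}
The $W^j$ are independent Wiener processes. The $X^j_0$ are independent of them and i.i.d., with an arbitrary law $\mu_0$ on $\R$. The limiting processes solve
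\begin{equation}\label{limit}
\bar X^j_t=X^j_0+\int_0^t\Big(b_0(\bar X^j_s)+\int b_1(\bar X^j_s,y)\,\bar\mu_s(dy)\Big)ds+\int_0^tb_2(\bar X^j_s)\,dW^j_s,
\end{equation}
where $\bar\mu_s$ is the law of $\bar X^j_s$.

Salhi, MacLaurin and Toumi \cite{smt}, extending \cite{ver}, studied uniform propagation of chaos for this model when $b_0$ satisfies a monotonicity condition and its decay dominates $b_1$ and $b_2$. They point out that a neural model can be tested only over a bounded range, so that one should assume as little as possible about $b_0$. They also argue that the influence received by a neuron should weaken when its activity is large. We show that, once this weakening is measured in the right way, no decay is needed from $b_0$. Define
\[
v(x)=\text{total variation of }y\mapsto b_1(x,y),\qquad
\theta=\int_\R\frac{v(x)}{b_2(x)^2}\,dx .
\]

A toy model suggests why $\theta$ is the right quantity. Take $b_1(x,y)=v(x)S(y)$, with $S$ increasing from $-\frac12$ to $\frac12$. Suppose that $b_0$ has two deep wells of equal weight, one on each side of the region where $v$ and $S'$ are non-zero. A constant mean activity $a$ multiplies the equilibrium odds of the two wells by $e^{2\theta a}$, so stationary solutions of \eqref{limit} approximately satisfy
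\[
a=\tfrac12\tanh(\theta a).
\]
The depth of the wells is absent from this equation. Yet the relaxation time of a neuron is exponential in that depth. An argument which compares the coupling with a rate of relaxation therefore loses an exponential factor, and gives nothing if there is no such rate.

Earlier uniform estimates mostly rest on a rate of this kind. It comes from convexity or monotonicity in \cite{mal,cgm,ver,smt}, and from dissipativity at infinity and reflection coupling in \cite{degz,lwz,huang}. The order $N^{-1}$ for marginal laws was obtained from logarithmic Sobolev inequalities in \cite{llf,mrw}, and from exponential decay of the linearized equation in \cite{dt,bd}. Among systems with no confining potential, those of \cite{cgm,degs} are held together by an attractive interaction, and those of \cite{rs} disperse fast enough for the interaction to be integrable in time. Near a locally stable equilibrium, estimates over exponentially long times are given in \cite{cc}. These works allow higher dimensions and interactions with $\theta=\infty$, which we do not. On the other hand, we know of no earlier time-uniform estimate whose hypotheses and constants are independent of $b_0$.

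We work under the following qualitative condition.

\begin{assump}\label{A1}
The functions $b_0$ and $b_2$ are locally Lipschitz, and $b_2>0$. The function $b_1$ is Lipschitz on $[-R,R]\times\R$ for every $R$, with $b_1(x,0)=0$ and $v(x)<\infty$ for all $x$. The isolated neuron $dX=b_0(X)dt+b_2(X)dW$ does not explode.
\end{assump}

Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $\theta_0>0$ and $C<\infty$ with the following property. Suppose that Assumption \ref{A1} holds and that $\theta\leq\theta_0$. Then \eqref{particles} and \eqref{limit} have unique strong solutions. For all $\mu_0$, $N\geq1$, $t\geq0$, $r>0$, and every continuous $\varphi$ of total variation at most one,
\begin{align}
\E\big|\varphi(X^j_t)-\varphi(\bar X^j_t)\big|&\leq C\theta N^{-1/2},\label{strong}\\
\PP\Big(\Big|\frac1N\sum_{j=1}^N\varphi(X^j_t)-\int\varphi\,d\bar\mu_t\Big|>r\Big)&\leq2e^{-Nr^2/C},\label{conc}\\
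\big\|\mathrm{Law}(X^j_t)-\bar\mu_t\big\|_{TV}&\leq C\theta N^{-1}.\label{weak}
\end{align}
\end{theorem}

The isolated neuron may be transient or null recurrent, or have infinitely many wells of unbounded depth. Corollary \ref{joint} gives the rate $N^{-1}$ for the joint distribution function of any fixed number of neurons. The second theorem shows that a bound on $\theta$ cannot be avoided, and finds the best bound for positive recurrent neurons.

\begin{theorem}\label{sharp}
\emph{(i)} Suppose, in addition to Assumption \ref{A1}, that the coefficients are globally Lipschitz, $b_1$ is bounded and the isolated neuron is positive recurrent. If $\theta\leq2$, then for every $\mu_0$ and every continuous $\varphi$ of bounded variation,
\begin{equation}\label{qual}
\lim_{N\to\infty}\ \sup_{t\geq0}\ \E\big|\varphi(X^j_t)-\varphi(\bar X^j_t)\big|=0 .
\end{equation}
\emph{(ii)} Let $b_2>0$ be globally Lipschitz, and let $w\geq0$ be continuous with $2<\int w/b_2^2\leq\infty$. Then there exist $b_0,b_1,\mu_0$ and $\varphi$, with $v\leq w$, which satisfy all the hypotheses of \emph{(i)} except $\theta\leq2$, and for which
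\[
\limsup_{N\to\infty}\ \sup_{t\geq0}\ \big|\E\varphi(X^j_t)-\E\varphi(\bar X^j_t)\big|>0 .
\]
\end{theorem}

We have not computed $\theta_0$, and we obtain no rate for $\theta_0<\theta\leq2$.

The proof of Theorem \ref{main} has two ingredients. The first is a bound, independent of $b_0$ and $t$, on the response of one diffusion to a time-dependent change of drift. Stationary response bounds of a related kind appear in \cite{gch}. The time-dependent problem leads to a singular integral in the time variable, which we estimate with weights built from the Green function. The second ingredient encloses the network between an upper and a lower system that are independent of any chosen set of neurons. This combines the doubling used for mixed monotone systems \cite{smith} with the cavity idea \cite{mpv}.

Section \ref{sec assumptions} discusses the assumptions and fixes notation. Theorems \ref{main} and \ref{sharp} are proved in Sections \ref{sec main} and \ref{sec sharp}. Section \ref{sec application} treats a neural network.

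\section{Assumptions}\label{sec assumptions}

The condition $b_1(x,0)=0$ is a normalization: $b_1(\cdot,0)$ can be moved into $b_0$, and explosion and recurrence then refer to the new $b_0$. The isolated neuron has scale density and speed measure
\[
\mathfrak s'(x)=\exp\Big(-\int_0^x\frac{2b_0}{b_2^2}\Big),\qquad m(dx)=\frac{2\,dx}{b_2(x)^2\,\mathfrak s'(x)} .
\]
It is positive recurrent exactly when $m(\R)<\infty$. From now on Assumption \ref{A1} holds and $\theta<\infty$. The letter $C$ denotes absolute constants, and $\|\cdot\|_q$ is the norm of $L^q(\PP)$.

Put $b_+(x)=\sup_yb_1(x,y)$ and $b_-(x)=\inf_yb_1(x,y)$. Then $b_-\leq0\leq b_+$ and $b_+-b_-\leq v$. Let $\Lambda_R$ be the Lipschitz constant of $b_1$ on $[-R,R]\times\R$, and let $v(x,dy)$ be the variation measure of $b_1(x,\cdot)$.

A \emph{field} is a measurable function $\beta(s,x)$ with $b_-\leq\beta\leq b_+$ which is $\Lambda_R$-Lipschitz in $x\in[-R,R]$ for every $R$. Let $B$ be a random field, progressively measurable in a filtration for which $W^j$ is a Wiener process. We write $Y^j[B]$ for the solution of
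\[
dY=\big(b_0(Y)+B(s,Y)\big)ds+b_2(Y)\,dW^j,\qquad Y_0=X^j_0 .
\]
The comparison theorem \cite[Section 5.2]{ks} gives
\begin{equation}\label{comparison}
B\leq B'\quad\Longrightarrow\quad Y^j[B]\leq Y^j[B'].
\end{equation}
Adding $b_\pm$ to $b_0$ changes $\mathfrak s'$ and $m$ by factors between $e^{-2\theta}$ and $e^{2\theta}$. By Feller's test $Y^j[b_\pm]$ do not explode, and hence no $Y^j[B]$ does. The same comparison shows that \eqref{particles} has a unique global solution.

For a deterministic field $\beta$ and a Borel function $f:\R\to[0,1]$, set
\[
\Psi_{t,f}(\beta)=\E f(Y^1_t[\beta]).
\]
We write $\Psi_{t,y}$ when $f=\one_{(y,\infty)}$. For a random field $B$, the random variable $\Psi_{t,f}(B)$ is obtained by substitution. Finally, $[B]_q$ is the smallest $a$ such that $\|B(s,x)\|_q\leq a\,v(x)$ for all $s,x$. We omit $q$ for deterministic functions. Any two fields are at distance at most one in these norms.

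\section{Proof of Theorem \ref{main}}\label{sec main}

The proof uses the following response estimate, which we establish at the end of the section.

\begin{proposition}\label{response}
There are absolute constants $\theta_1>0$ and $C_1$ such that the following holds when $\theta\leq\theta_1$, with $\kappa=C_1\theta$. Let $t\geq0$, let $f:\R\to[0,1]$ be Borel, and let $\beta$ be a deterministic field.

\emph{(a)} For every random field $B$ and $q\geq2$,
$\ \|\Psi_{t,f}(B)-\Psi_{t,f}(\beta)\|_q\leq\kappa[B-\beta]_q$.

\emph{(b)} Let $\G$ be a $\sigma$-field independent of $(X^j_0,W^j)$. Let $B_\pm$ be $\G$-measurable random fields with $[\E B_\pm-\beta]\leq e$ and $[B_\pm-\beta]_2\leq a$. If the random field $B$ is progressively measurable for $\G\vee\sigma(X_0^j,W^j_r:r\leq s)$ and $B_-\leq B\leq B_+$, then
\[
\big|\E f(Y^j_t[B])-\Psi_{t,f}(\beta)\big|\leq\kappa(e+a^2).
\]
\end{proposition}

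\begin{proof}[Proof of Theorem \ref{main}]
Choose $\theta_0\leq\theta_1$ so that $\kappa\leq1/6$. The deterministic fields form a complete metric space under $[\,\cdot\,]$. By Proposition \ref{response}(a), the map sending $\beta$ to $(s,x)\mapsto\E b_1(x,Y^1_s[\beta])$ is a contraction. Its fixed point $\bar\beta$ gives the unique solution $\bar X^j=Y^j[\bar\beta]$ of \eqref{limit}.

\emph{Step 1: envelopes.} This step needs only $\theta<\infty$. For $A\subset\{1,\dots,N\}$, consider the system
\begin{gather*}
U^{k,A}=Y^k[B^A_+],\qquad L^{k,A}=Y^k[B^A_-]\qquad(k\notin A),\\
B^A_+(s,x)=\frac{|A|}Nb_+(x)+\frac1N\sum_{k\notin A}\max_{y\in I^{k,A}_s}b_1(x,y).
\end{gather*}
Here $I^{k,A}_s$ is the closed interval with endpoints $L^{k,A}_s$ and $U^{k,A}_s$, and $B^A_-$ is defined likewise with $b_-$ and the minimum. This is a locally Lipschitz system, and by \eqref{comparison} its solution is global and satisfies $L^{k,A}\leq U^{k,A}$. It is measurable with respect to
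\[
\G_A=\sigma(X^k_0,W^k:k\notin A).
\]
By uniqueness, $L^{k,\emptyset}=U^{k,\emptyset}=X^k$.

We claim that
\begin{equation}\label{nested}
B^{A'}_-\leq B^A_-\leq B^A_+\leq B^{A'}_+\qquad\text{if }A\subset A' .
\end{equation}
Let $Z=\sum_{k\notin A'}\big((U^{k,A}-U^{k,A'})_+^2+(L^{k,A'}-L^{k,A})_+^2\big)$. For $|x|\leq R$, both $B^A_+-B^{A'}_+$ and $B^{A'}_--B^A_-$ are at most $\Lambda_RZ^{1/2}$. Stop when one of the processes leaves $[-R,R]$. It\^o's formula and Gronwall's inequality give $Z=0$ up to that time. Letting $R\to\infty$ proves \eqref{nested}. Consequently
\begin{equation}\label{sandwich}
Y^k[B^{A'}_-]\leq L^{k,A}\leq U^{k,A}\leq Y^k[B^{A'}_+]\qquad(k\in A'\setminus A).
\end{equation}
Given $\G_{A'}$, the outer processes with different indices $k$ are independent, and their laws are described by $\Psi(B^{A'}_\pm)$. The same holds with the fields
\[
\tilde B^{A'}_+=B^{A'}_+\vee\bar\beta,\qquad\tilde B^{A'}_-=B^{A'}_-\wedge\bar\beta,
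\]
whose processes also enclose $\bar X^k$.

\emph{Step 2: fluctuations.} Fix an integer $q\geq2$. For $|A|=n$ let $a_n=\max_\pm[B^A_\pm-\bar\beta]_q\leq1$, which depends only on $n$. Put $a_n=1$ for $n>N$. For $k\notin A$ define
\[
D^k_s(y)=\one\big\{L^{k,A}_s\wedge\bar X^k_s\leq y<U^{k,A}_s\vee\bar X^k_s\big\}.
\]
We show that
\begin{equation}\label{disagree}
\Big\|\frac1N\sum_{k\notin A}D^k_s(y)\Big\|_q\leq2\kappa a_{n+q}+\frac qN .
\end{equation}
This is trivial if $n+q>N$. Otherwise, take distinct $k_1,\dots,k_r\notin A$ with $r\leq q$, and a set $A'$ of size $n+q$ containing them and $A$. Let $\varpi=\Psi_{s,y}(\tilde B^{A'}_+)-\Psi_{s,y}(\tilde B^{A'}_-)$. Proposition \ref{response}(a) gives $\|\varpi\|_q\leq2\kappa a_{n+q}$. By \eqref{sandwich} and conditional independence,
\[
\E\prod_{i=1}^rD^{k_i}_s(y)\leq\E\varpi^r\leq(2\kappa a_{n+q})^r .
\]
Expand the $q$th power of the sum and choose the indices one at a time. Each is either a repeated index, with at most $q$ choices, or a new one, with at most $N$ choices and a factor $2\kappa a_{n+q}$. This proves \eqref{disagree}.

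On $I^{k,A}_s$, the function $b_1(x,\cdot)$ differs from $b_1(x,\bar X^k_s)$ by at most $\int D^k_s(y)\,v(x,dy)$. Also, by Hoeffding's inequality,
\[
\Big\|\frac1N\sum_{k=1}^Nb_1(x,\bar X^k_s)-\bar\beta(s,x)\Big\|_q\leq Cv(x)\sqrt{q/N}.
\]
Minkowski's inequality and \eqref{disagree} now give, for every $n\geq0$,
\[
a_n\leq\frac{n+q}N+C\sqrt{q/N}+2\kappa a_{n+q}.
\]
Iterating, and using $2\kappa\leq1/3$ and $a_n\leq1$, we obtain
\begin{equation}\label{an}
a_n\leq C\big(n/N+\sqrt{q/N}\big).
\end{equation}

Take $A=\emptyset$. Then $|\varphi(X^j_t)-\varphi(\bar X^j_t)|\leq\int D^j_t(y)\,|d\varphi|(y)$. The choice $A'=\{j\}$, $q=2$ gives $\E D^j_t(y)\leq2\kappa a_1$, which proves \eqref{strong}. By \eqref{disagree}, \eqref{an} and Hoeffding's inequality, the deviation in \eqref{conc}, which is bounded by one, has $L^q$ norm at most $C\sqrt{q/N}$ for every integer $q\geq2$. This implies \eqref{conc}.

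\emph{Step 3: bias.} Take $q=2$, so that $a_n^2\leq C(n+1)/N$. For $|A|=n$ let $e_n=\max_\pm[\E B^A_\pm-\bar\beta]\leq1$, and put $e_n=1$ for $n>N$. For $k\notin A$, apply Proposition \ref{response}(b) with $\G=\G_{A\cup\{k\}}$, using \eqref{nested}. For Borel $f$ with values in $[0,1]$, it gives
\begin{equation}\label{bias}
\Big|\E f(U^{k,A}_s)-\int f\,d\bar\mu_s\Big|\leq\delta_n:=\kappa(e_{n+1}+a_{n+1}^2),
\end{equation}
and the same for $L^{k,A}$. In particular $\PP(L^{k,A}_s\leq y<U^{k,A}_s)\leq2\delta_n$ for all $y$. The maximum and the minimum of $b_1(x,\cdot)$ on $I^{k,A}_s$ therefore differ from $b_1(x,U^{k,A}_s)$ by at most $2\delta_nv(x)$ in mean. Using \eqref{bias} once more,
\[
e_n\leq\frac nN+3\kappa(e_{n+1}+a_{n+1}^2).
\]
This is trivially true for $n\geq N$ as well. Since $3\kappa\leq1/2$, iteration gives $e_n\leq C(n+1)/N$. Now \eqref{weak} is \eqref{bias} with $A=\emptyset$.
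\end{proof}

\begin{corollary}\label{joint}
Under the hypotheses of Theorem \ref{main}, for $l\leq N$, $t\geq0$ and $z\in\R^l$,
\[
\Big|\PP(X^1_t\leq z_1,\dots,X^l_t\leq z_l)-\prod_{j=1}^l\bar\mu_t(-\infty,z_j]\Big|\leq\frac{Cl^2}N .
\]
\end{corollary}

\begin{proof}
We may assume $l^2\leq N$. Let $A=\{1,\dots,l\}$ and $F_j=1-\Psi_{t,z_j}$. By \eqref{sandwich}, the probability lies between the two numbers $\E\prod_jF_j(B^A_\pm)$. Put $d_j=F_j(B^A_\pm)-F_j(\bar\beta)$. All factors lie in $[0,1]$, so
\[
\Big|\E\prod_jF_j(B^A_\pm)-\prod_jF_j(\bar\beta)\Big|\leq\sum_j|\E d_j|+\sum_{i<j}\E|d_id_j| .
\]
With $q=2$, Proposition \ref{response} gives $|\E d_j|\leq e_l+a_l^2\leq Cl/N$ and $\E d_j^2\leq a_l^2\leq C/N$.
\end{proof}

We turn to the lemmas needed for Proposition \ref{response}. They concern the \emph{regular case}, in which $b_0,b_2$ are bounded and Lipschitz, $\inf b_2>0$ and $m(\R)<\infty$. Their constants do not depend on these bounds, so the general case will follow by localization. Convolutions are in time, functions of time vanish on $(-\infty,0)$, and $\hat g$ is the Laplace transform of $g$.

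A \emph{kernel} is a non-zero function $g(\tau)=\int_{[0,\infty)}e^{-\tau\xi}\sigma(d\xi)$, with $\sigma\geq0$ and $\int\sigma(d\xi)/(1+\xi)<\infty$. We set
\[
g^\sharp(\tau)=\hat g(1/\tau)=\int\frac{\tau\,\sigma(d\xi)}{1+\tau\xi},\qquad
g^\circ(\tau)=(g^\sharp)'(\tau)=\int\frac{\sigma(d\xi)}{(1+\tau\xi)^2}.
\]

\begin{lemma}\label{calculus}
For a kernel $g$, the function $g^\circ$ is positive and non-increasing, and
\[
g\leq2g^\circ,\qquad g^\circ(\tau/2)\leq4g^\circ(\tau),\qquad
\tau g^\circ(\tau)\leq g^\sharp(\tau)=\int_0^\tau g^\circ,\qquad\int_0^\infty g^\circ=\int_0^\infty g .
\]
For two kernels,
\begin{equation}\label{product}
\tfrac12(g_1^\sharp g_2^\sharp)'\leq g_1^\circ*g_2^\circ\leq4(g_1^\sharp g_2^\sharp)' .
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the formulas and from $e^{-u}\leq2(1+u)^{-2}$. For \eqref{product}, split the convolution at $\tau/2$. For $r\leq\tau/2$ we have $g^\circ(\tau)\leq g^\circ(\tau-r)\leq4g^\circ(\tau)$, and concavity gives $\frac12g^\sharp(\tau)\leq g^\sharp(\tau/2)\leq g^\sharp(\tau)$.
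\end{proof}

We recall some classical facts about the isolated neuron; see \cite[Chapter 4]{im} and \cite[Chapter II]{bs}. Let $P_\tau$ be its semigroup and $p(\tau,x,y)$ its positive, symmetric transition density with respect to $m$. Write $D=(\mathfrak s')^{-1}\partial_x$. The Green function is
\[
G_\lambda(x,y)=\int_0^\infty e^{-\lambda\tau}p(\tau,x,y)\,d\tau=\psi_\lambda(x)\phi_\lambda(y)\qquad(x\leq y).
\]
The increasing and decreasing $\lambda$-eigenfunctions $\psi,\phi$ of the generator satisfy
\[
\phi D\psi-\psi D\phi=1,\qquad D\psi(x)=\lambda\int_{-\infty}^x\psi\,dm,\qquad-D\phi(x)=\lambda\int_x^\infty\phi\,dm .
\]
For $y\neq x$, the hitting time $T_x$ from $y$ has a locally bounded probability density $\eta_{yx}$, and $\hat\eta_{yx}=G(x,y)/G(x,x)$.

By the spectral theorem, the following are kernels:
\[
p_x(\tau)=p(\tau,x,x),\qquad g_{xy}(\tau)=p^{(x)}(\tau,y,y),\qquad
\rho^\pm_x(\tau)=\int_{\pm(y-x)>0}\eta_{yx}(\tau)\,m(dy).
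\]
Here $p^{(x)}$ is the transition density of the process killed at $x$. For the last kernel, note that $\rho_x^\pm=-\frac d{d\tau}\langle1,P^{(x)}_\tau1\rangle$ in $L^2(m)$ of the corresponding half-line. Put $\rho_x=\rho_x^++\rho_x^-$. The formulas above give $\lambda\hat p_x\hat\rho^-_x=\phi D\psi(x)$ and $\lambda\hat p_x\hat\rho^+_x=-\psi D\phi(x)$. Hence
\begin{equation}\label{lastexit}
p_x*\rho_x=1,\qquad p_x^\sharp(\tau)\rho_x^\sharp(\tau)=\tau,\qquad p_x^\circ*\rho_x^\circ\leq4,
\end{equation}
the last by \eqref{product}. The first identity is the last-exit decomposition at $x$. It holds whatever $b_0$ is, and it is the source of the absolute constants.

For integrable $u$ define, in the sense of distributions,
\[
\Pi^\pm_xu=(Q^\pm_x*u)',\qquad Q^\pm_x=p_x*\rho^\pm_x .
\]
These operators are causal, with symbols $\hat\rho_x^\pm/(\hat\rho_x^++\hat\rho_x^-)$. For $\operatorname{Re}\lambda>0$, the numbers $\hat\rho^+_x(\lambda)$ and $\hat\rho^-_x(\lambda)$ lie in the same quadrant. The symbols are thus bounded by one, and $\Pi^\pm_x$ are contractions of $L^2(0,\infty)$. Let $K_{xy}(\tau)=D_xp(\tau,x,y)$. Comparing Laplace transforms, for $u\in L^2$,
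\begin{equation}\label{factor}
K_{xy}*u=\eta_{yx}*\Pi^-_xu\quad(y>x),\qquad K_{xy}*u=-\eta_{yx}*\Pi^+_xu\quad(y<x).
\end{equation}
Both sides are continuous in time.

Fix $t>0$. Let $\mathcal P$ be the set of probability measures on $[0,\infty)$ whose support contains $0$. For $\nu,\nu'\in\mathcal P$ define
\[
\|u\|^2_{x,\nu,\nu'}=\int_0^tu(s)^2\,\frac{(\nu'*\rho_x^\circ)(t-s)}{(\nu*p_x^\circ)(s)}\,ds .
\]
The next two lemmas bound the two factors of \eqref{factor} in these norms.

\begin{lemma}\label{transport}
For $x\neq y$ there is $\zeta_{xy}\in\mathcal P$ such that, for all $\nu,\nu'\in\mathcal P$ and $u\in L^2(0,t)$,
\[
\|\eta_{yx}*u\|_{y,\ \zeta_{xy}*\nu,\ \nu'}\leq16\,\|u\|_{x,\ \nu,\ \zeta_{xy}*\nu'} .
\]
\end{lemma}

\begin{proof}
Let $\Delta=G(x,x)G(y,y)-G(x,y)^2$. The strong Markov property gives $\hat g_{xy}=\Delta/G(x,x)$. Together with \eqref{lastexit}, this yields
\begin{equation}\label{symmetry}
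g_{xy}^\sharp p_x^\sharp=g_{yx}^\sharp p_y^\sharp,\qquad g_{xy}^\sharp\rho_y^\sharp=g_{yx}^\sharp\rho_x^\sharp .
\end{equation}
Next, $G(x,y)/\Delta$ is the Laplace transform of a positive measure $c$. By symmetry we may check this for $x<y$. The ratio equals $1/\chi(y)$, where $\chi(z)=\psi(z)\phi(x)-\psi(x)\phi(z)$. Since $\chi(x)=0$ and $D\chi(x)=1$,
\[
\frac1{\chi(y)}=\lim_{z\downarrow x}\frac{\chi(z)/\chi(y)}{\mathfrak s(z)-\mathfrak s(x)}
=\lim_{z\downarrow x}\frac{\E_z[e^{-\lambda T_y};T_y<T_x]}{\mathfrak s(z)-\mathfrak s(x)},
\]
and a pointwise limit of Laplace transforms of positive measures is again one.

It follows that $\eta_{yx}=c*g_{xy}$ and $\eta_{xy}=c*g_{yx}$. Set $\zeta=\zeta_{xy}=c*g_{yx}^\circ$. It has the same mass as $\eta_{xy}$, and its support contains $0$ because that of $\eta_{xy}$ does. By Lemma \ref{calculus} and \eqref{symmetry},
\[
\eta_{yx}*p_x^\circ\leq2\,c*g_{xy}^\circ*p_x^\circ\leq8\,c*(g_{xy}^\sharp p_x^\sharp)'
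=8\,c*(g_{yx}^\sharp p_y^\sharp)'\leq16\,\zeta*p_y^\circ .
\]
In the same way, $\eta_{yx}*\rho_y^\circ\leq16\,\zeta*\rho_x^\circ$. With $H=\nu*p_x^\circ$, the Cauchy--Schwarz inequality and the first bound give
\[
(\eta_{yx}*u)^2\leq(\eta_{yx}*H)\big(\eta_{yx}*(u^2/H)\big)\leq16\,(\zeta*\nu*p_y^\circ)\big(\eta_{yx}*(u^2/H)\big).
\]
Divide by $\zeta*\nu*p_y^\circ$, integrate against $(\nu'*\rho_y^\circ)(t-s)$, and use the second bound.
\end{proof}

\begin{lemma}\label{singular}
For $\nu,\nu'\in\mathcal P$ and $u\in L^2(0,t)$, $\ \|\Pi^\pm_xu\|_{x,\nu,\nu'}\leq C\|u\|_{x,\nu,\nu'}$.
\end{lemma}

\begin{proof}
We drop the index $x$. Splitting the convolution $Q^\pm$ at $\tau/2$ and differentiating,
\[
(Q^\pm)'(\tau)=p(\tau/2)\rho^\pm(\tau/2)-J^\pm(\tau),
\]
where
\[
J^\pm(\tau)=\int_0^{\tau/2}\Big(\rho^\pm(r)|p'(\tau-r)|+p(r)|(\rho^\pm)'(\tau-r)|\Big)dr\geq0 .
\]
Since $Q^++Q^-=1$, we have $J^++J^-=p(\tau/2)\rho(\tau/2)$. Hence, for either sign,
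\begin{equation}\label{kernelbound}
|Q'(\tau)|\leq p(\tau/2)\rho(\tau/2)\leq64\,p^\circ(\tau)\rho^\circ(\tau).
\end{equation}
Note also that $\rho^\circ\leq1/p^\sharp$ and $p^\circ\leq1/\rho^\sharp$, by Lemma \ref{calculus} and \eqref{lastexit}.

\emph{One weight.} We first show that $\Pi$ is bounded on $L^2(ds/p^\circ)$, separating a local and a distant part as in \cite{stein}. For $s\in[2^i,2^{i+1})$, $i\in\mathbb Z$,
\[
\Pi u(s)=\Pi\big(u\one_{[2^{i-1},2^{i+1})}\big)(s)+\int_0^{2^{i-1}}Q'(s-r)u(r)\,dr .
\]
On $[2^{i-1},2^{i+1})$ the weight varies by a factor of at most $16$, so the unweighted bound controls the first term. In the second, $s-r\geq s/2$. By \eqref{kernelbound} this term is at most $C\frac{p^\circ(s)}{p^\sharp(s)}\int_0^s|u|$. Hardy's inequality in the variable $p^\sharp(s)$ reads
\[
\int_0^\infty\frac{p^\circ(s)}{p^\sharp(s)^2}\Big(\int_0^s|u|\Big)^2ds\leq4\int_0^\infty\frac{u^2}{p^\circ},
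\]
and the claim follows. Exchanging $p$ and $\rho$ shows that $\Pi$ is bounded on $L^2(ds/\rho^\circ)$. The transpose of $\Pi$ on $(0,t)$ is its conjugate by $s\mapsto t-s$. By duality, $\Pi$ is therefore bounded on $L^2((0,t),\rho^\circ(t-s)ds)$.

\emph{Both weights.} Take $\nu=\nu'=\delta_0$, so that the weight is $\omega(s)=\rho^\circ(t-s)/p^\circ(s)$. Write $u=u_1+u_2$ with $u_1=u\one_{(0,t/2)}$. Up to absolute factors, $\omega$ equals $\rho^\circ(t)/p^\circ(s)$ on $(0,3t/4)$ and $\rho^\circ(t-s)/p^\circ(t)$ on $(t/2,t)$. The one-weight bounds therefore control $\Pi u_2$, and $\Pi u_1$ on $(0,3t/4)$. On $(3t/4,t)$, \eqref{kernelbound} and the Cauchy--Schwarz inequality give
\[
|\Pi u_1|^2\leq Cp^\circ(t)^2\rho^\circ(t)^2\,\frac{p^\sharp(t)}{\rho^\circ(t)}\int_0^tu^2\omega .
\]
Moreover $\int_{3t/4}^t\omega\leq\rho^\sharp(t)/p^\circ(t)$. The product of the two factors is $C(p^\circ\rho^\sharp)(\rho^\circ p^\sharp)(t)\leq C$. This proves the lemma for $\nu=\nu'=\delta_0$. By truncation, the bound extends to every integrable $u$ of finite norm.

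\emph{Superposition.} By causality and translation invariance, the same bound holds on each interval $(r,t-r')$ for functions vanishing before $r$. Integrating over $r'$ with respect to $\nu'$, such functions satisfy
\begin{equation}\label{shifted}
\int_r^t(\Pi u)^2\,\frac{(\nu'*\rho^\circ)(t-s)}{p^\circ(s-r)}\,ds\leq C\int_r^tu^2\,\frac{(\nu'*\rho^\circ)(t-s)}{p^\circ(s-r)}\,ds .
\end{equation}
For general $u$ of finite norm, put $H=\nu*p^\circ$ and $u_r=u\,p^\circ(\cdot-r)/H$. Then $u=\int u_r\,\nu(dr)$ in $L^1$. By \eqref{shifted}, $\Pi u=\int\Pi u_r\,\nu(dr)$ in $L^1_{loc}[0,t)$. The Cauchy--Schwarz inequality gives
\[
\frac{\Pi u(s)^2}{H(s)}\leq\int_{[0,s)}\frac{\Pi u_r(s)^2}{p^\circ(s-r)}\,\nu(dr),
\qquad\text{while}\qquad
\int_{[0,s)}\frac{u_r(s)^2}{p^\circ(s-r)}\,\nu(dr)=\frac{u(s)^2}{H(s)} .
\]
Applying \eqref{shifted} to each $u_r$ completes the proof.
\end{proof}

\begin{lemma}\label{chain}
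Let $x_0,\dots,x_\ell$ be distinct, $\ell\geq1$, and let $f$ be Borel with $|f|\leq1$. There are weighted $L^2(0,t)$ norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(\ell)}$ such that, for bounded $u$ and $1\leq i<\ell$,
\begin{gather*}
\|p(\cdot,x_0,x_1)\|_{(1)}\leq C,\qquad\|K_{x_ix_{i+1}}*u\|_{(i+1)}\leq C\|u\|_{(i)},\\
\Big|\int_0^tu(s)\,DP_{t-s}f(x_\ell)\,ds\Big|\leq C\|u\|_{(\ell)} .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\zeta_i=\zeta_{x_ix_{i+1}}$ and define
\[
\nu_1=\eta_{x_0x_1},\quad\nu_{i+1}=\zeta_i*\nu_i,\qquad\nu'_\ell=\delta_0,\quad\nu'_i=\zeta_i*\nu'_{i+1}.
\]
Take $\|\cdot\|_{(i)}=\|\cdot\|_{x_i,\nu_i,\nu'_i}$. We have $p(\cdot,x_0,x_1)=\nu_1*p_{x_1}\leq2\nu_1*p^\circ_{x_1}$. Its squared norm is thus at most $4(\nu_1*\nu_1'*p_{x_1}^\circ*\rho_{x_1}^\circ)(t)\leq16$, by \eqref{lastexit}. The second bound follows from \eqref{factor} and Lemmas \ref{transport} and \ref{singular}.

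For the third, write $x=x_\ell$. The integral equals $\int f(y)(K_{xy}*u)(t)\,m(dy)$. By \eqref{factor} and the definition of $\rho_x$, its modulus is at most
\[
\sum_\pm\int_0^t|\Pi^\pm_xu(s)|\,\rho_x(t-s)\,ds
\leq2\sum_\pm\|\Pi_x^\pm u\|_{(\ell)}\,(\nu_\ell*p_x^\circ*\rho_x^\circ)(t)^{1/2}.
\]
Lemma \ref{singular} and \eqref{lastexit} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{response}]
\emph{Localization.} Modify $b_0$ and $b_2$ outside $[-R,R]$ so that $b_0(x)=-\operatorname{sign}x$ and $b_2(x)=1$ for large $|x|$. This puts us in the regular case. Multiply every field by a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[1-R,R-1]$ and to $0$ outside $[-R,R]$. Replace $v$ by $v\one_{[-R,R]}$. Neither $\theta$ nor the norms $[\,\cdot\,]_q$ increase. The processes are unchanged until they leave $[1-R,R-1]$. By comparison with $Y^j[b_\pm]$, the probability that this happens before time $t$ tends to zero as $R\to\infty$, uniformly in the field. It suffices to treat the modified problem.

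\emph{Expansion.} In the regular case the transition density and its derivative in $x$ satisfy Gaussian bounds on bounded time intervals \cite[Chapter 1]{friedman}. In particular $p(\cdot,x,y)$ and $K_{xy}$ are bounded for $x\neq y$. Also $\int|\partial_xp(\tau,x,y)|\,m(dy)\leq M\tau^{-1/2}$ for $\tau\leq t$, where $M$ depends on $t$ and the coefficients. For $Y=Y^j[\beta]$ and bounded Borel $F$, It\^o's formula gives
\begin{equation}\label{duhamel}
\E F(Y_r)=\int P_rF\,d\mu_0+\int_0^r\E\big[\beta(s,Y_s)\,\partial_xP_{r-s}F(Y_s)\big]ds .
\end{equation}
Iterate this identity. The multiple integrals converge absolutely, and the remainder after $\ell$ steps is at most $(M')^\ell/\Gamma(1+\ell/2)$ for some finite $M'$. Since $m(dx)\,\partial_x=2b_2^{-2}dx\,D$, we obtain
\begin{equation}\label{series}
\Psi_{t,f}(\beta)=\int P_tf\,d\mu_0+\sum_{\ell\geq1}\int I(\gamma_1,\dots,\gamma_\ell)\,\mu_0(dx_0)\prod_{i=1}^\ell\frac{2v(x_i)}{b_2(x_i)^2}\,dx_i .
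\end{equation}
Here $\gamma_i=\beta(\cdot,x_i)/v(x_i)$, with $0/0=0$, so that $|\gamma_i|\leq1$. The multilinear form $I$ is defined by
\[
u_1=p(\cdot,x_0,x_1),\qquad u_{i+1}=K_{x_ix_{i+1}}*(\gamma_iu_i),\qquad
I=\int_0^t(\gamma_\ell u_\ell)(s)\,DP_{t-s}f(x_\ell)\,ds .
\]
The $\ell$th measure in \eqref{series} has mass $(2\theta)^\ell$ and is carried by distinct points. Let $C_0\geq1$ be the constant of Lemma \ref{chain}. Multiplication by a function bounded by one is a contraction for each norm $\|\cdot\|_{(i)}$. Thus $\|u_i\|_{(i)}\leq C_0^i$.

\emph{Proof of (a).} Put $\Gamma_i=B(\cdot,x_i)/v(x_i)$ and $\Delta_i=\Gamma_i-\gamma_i$. Telescoping and using Lemma \ref{chain},
\[
|I(\Gamma)-I(\gamma)|\leq\sum_{i=1}^\ell|I(\gamma_1,\dots,\gamma_{i-1},\Delta_i,\Gamma_{i+1},\dots,\Gamma_\ell)|
\leq\sum_{i=1}^\ell C_0^{\ell-i+1}\|\Delta_iu_i\|_{(i)} .
\]
The function $u_i$ and the weight are deterministic. By Minkowski's inequality in $L^{q/2}(\PP)$, the $L^q$ norm of $\|\Delta_iu_i\|_{(i)}$ is at most $[B-\beta]_q\,C_0^i$. Hence
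\[
\|\Psi_{t,f}(B)-\Psi_{t,f}(\beta)\|_q\leq[B-\beta]_q\sum_{\ell\geq1}\ell\,C_0^{\ell+1}(2\theta)^\ell .
\]
This proves (a), with $\theta_1=1/(4C_0)$.

\emph{Proof of (b).} Let $Y=Y^j[B]$. Let $B'(s,x)$ be a jointly measurable version of $\E[B(s,Y_s)\mid\G,\,Y_s=x]$, chosen so that $B_-\leq B'\leq B_+$. Conditionally on $\G$, identity \eqref{duhamel} holds with $B'$ in place of $\beta$, even when $F$ depends on $\G$. Therefore $\E[f(Y_t)\mid\G]$ is the series \eqref{series} evaluated at $B'$; no continuity of $B'$ is needed. We have $[\E B'-\beta]\leq e$ and $[B'-\beta]_2\leq2a$.

Define $\Gamma_i$ and $\Delta_i$ from $B'$. Expand $I(\gamma+\Delta)$, and group the terms by the first and last positions at which $\Delta$ appears:
\begin{align*}
I(\Gamma)-I(\gamma)={}&\sum_iI(\gamma_1,\dots,\gamma_{i-1},\Delta_i,\gamma_{i+1},\dots,\gamma_\ell)\\
&+\sum_{i<k}I(\gamma_1,\dots,\gamma_{i-1},\Delta_i,\Gamma_{i+1},\dots,\Gamma_{k-1},\Delta_k,\gamma_{k+1},\dots,\gamma_\ell).
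\end{align*}
By linearity, the expectation of each term in the first sum has modulus at most $C_0^{\ell+1}e$. In a term of the second sum, the operations after multiplication by $\Delta_k$ form a deterministic linear functional, of norm at most $C_0^{\ell-k+1}$ for $\|\cdot\|_{(k)}$. Represent it as the inner product with a deterministic function $w_k$ of that norm. The term is then bounded by
\[
C_0^{k-i}\,\|\Delta_iu_i\|_{(i)}\,\|\Delta_kw_k\|_{(k)},
\]
whose expectation is at most $4a^2C_0^{\ell+1}$. Altogether,
\[
\big|\E f(Y_t)-\Psi_{t,f}(\beta)\big|\leq\sum_{\ell\geq1}(\ell e+2\ell^2a^2)\,C_0^{\ell+1}(2\theta)^\ell\leq C\theta(e+a^2).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{sec sharp}

If $m(\R)<\infty$ and $\beta$ is a time-independent field, then $Y^1[\beta]$ is positive recurrent. From any initial law it converges in total variation to the probability measure
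\[
\pi[\beta](dx)\ \propto\ \exp\Big(\int_0^x\frac{2\beta}{b_2^2}\Big)m(dx).
\]

\begin{proof}[Proof of (i)]
The coefficients are Lipschitz and $b_1$ is bounded. The classical argument \cite{sznitman} therefore shows that \eqref{limit} has a unique solution and that \eqref{qual} holds on bounded time intervals. It remains to treat the limit $\min(N,t)\to\infty$, which is the meaning of every unspecified limit in this proof.

Let $\bar\beta(s,x)=\int b_1(x,y)\bar\mu_s(dy)$. We use the envelopes from Step 1 of the proof of Theorem \ref{main}, and write $\tilde B^n_\pm$ for $\tilde B^A_\pm$ with $A=\{1,\dots,n\}$. Call a pair of time-independent fields $\beta_-\leq\beta_+$ a \emph{bracket} if, for every $n$ and $x$,
\[
\E\big(\tilde B^n_+(t,x)-\beta_+(x)\big)_++\E\big(\beta_-(x)-\tilde B^n_-(t,x)\big)_+\longrightarrow0 .
\]
The pair $(b_-,b_+)$ is a bracket. Given a bracket, put $F_\pm(y)=\pi[\beta_\pm](y,\infty)$, so that $F_-\leq F_+$. We construct a new bracket from it.

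\emph{Step 1.} We claim that for all $n$ and $y$,
\begin{equation}\label{relax}
\E\big(\Psi_{t,y}(\tilde B^n_+)-F_+(y)\big)_++\E\big(F_-(y)-\Psi_{t,y}(\tilde B^n_-)\big)_+\longrightarrow0 .
\end{equation}
We treat the first term; the second is symmetric. Fix $\varepsilon>0$, and choose $M$ with $\PP(Y^1_t[b_+]>M)\leq\varepsilon$ for all large $t$. Let $Z$ be the diffusion with field $\beta_+$ started at $M$. Choose $T$ with $\PP(Z_T>y)\leq F_+(y)+\varepsilon$. Then choose $R$ so that $Z$ leaves $[-R,R]$ before time $T$ with probability at most $\varepsilon$.

Freeze the field $B=\tilde B^n_+\vee\beta_+$. By \eqref{comparison} and the Markov property, $\Psi_{t,y}(B)\leq\varepsilon+\PP(Z'_T>y)$, where $Z'$ starts at $M$ with field $B(t-T+\cdot,\cdot)$. Girsanov's theorem and Pinsker's inequality, applied up to the exit time of $[-R,R]$, give
\[
\Psi_{t,y}(B)\leq F_+(y)+3\varepsilon+
\Big(\int_0^T\!\!\int_{-R}^R\frac{(B(t-T+s,x)-\beta_+(x))^2}{b_2(x)^2}\,\PP(Z_s\in dx)\,ds\Big)^{1/2}.
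\]
The last term tends to zero in mean, by the bracket property and dominated convergence. This proves \eqref{relax}.

\emph{Step 2.} Let $\mathcal M$ be the set of probability measures $\nu$ with $F_-(y)\leq\nu(y,\infty)\leq F_+(y)$ for all $y$. We claim that the fields
\[
\beta'_-(x)=\inf_{\nu\in\mathcal M}\int b_1(x,y)\,\nu(dy),\qquad\beta'_+(x)=\sup_{\nu\in\mathcal M}\int b_1(x,y)\,\nu(dy)
\]
form a bracket. Fix $A=\{1,\dots,n\}$. By \eqref{sandwich} and conditional independence, for every integer $q\geq1$,
\[
\E\Big(\frac1N\sum_{k\notin A}\one\{U^{k,A}_t>y\}\Big)^q\leq\E\,\Psi_{t,y}(\tilde B_+^{n+q})^q+\frac{q^2}N .
\]
By \eqref{relax}, the upper limit is at most $F_+(y)^q$. Since $q$ is arbitrary, Markov's inequality shows that the proportion of the $U^{k,A}_t$ above $y$ is at most $F_+(y)+o(1)$ in probability. Symmetrically, the proportion of the $L^{k,A}_t$ above $y$ is at least $F_-(y)-o(1)$.

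Fix $x$. Up to an error $nv(x)/N$, each of $B^A_\pm(t,x)$ equals $\int b_1(x,y)\nu^N(dy)$, where $\nu^N$ is the empirical measure of some points $y_k\in I_t^{k,A}$, $k\notin A$. Truncating the function $\nu^N(y,\infty)$ between $F_-(y)$ and $F_+(y)$ defines a measure $\nu\in\mathcal M$. Integration by parts gives
\begin{equation}\label{parts}
\Big|\int b_1(x,y)\,(\nu^N-\nu)(dy)\Big|\leq\int\big|\nu^N(y,\infty)-\nu(y,\infty)\big|\,v(x,dy),
\end{equation}
and the right side tends to zero in mean. The same argument applies to $\bar\mu_t$ in place of $\nu^N$, directly from \eqref{relax}. The claim follows.

\emph{Step 3.} We finish with an estimate familiar from Dobrushin's uniqueness theory \cite[Chapter 8]{georgii}. Suppose that $\beta_+-\beta_-\leq d\,v$. Then the logarithm of the density of $\pi[\beta_+]$ with respect to $\pi[\beta_-]$ has oscillation at most $2\theta d$. Two probabilities whose odds differ by a factor at most $e^u$ differ by at most $\tanh(u/4)$. Hence $F_+-F_-\leq\tanh(\theta d/2)$ and, as in \eqref{parts},
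\[
\beta'_+-\beta'_-\leq\tanh(\theta d/2)\,v .
\]
Starting from $d_0=1$, we obtain brackets with $d_{i+1}=\tanh(\theta d_i/2)$. Since $\theta\leq2$, we have $d_i\to0$. Finally, by \eqref{sandwich},
\[
\E\big|\varphi(X^1_t)-\varphi(\bar X^1_t)\big|\leq\int\E\big[\Psi_{t,y}(\tilde B^1_+)-\Psi_{t,y}(\tilde B^1_-)\big]\,|d\varphi|(y).
\]
By \eqref{relax}, the upper limit is at most $d_{i+1}\int|d\varphi|$ for every $i$, and so it is zero.
\end{proof}

\begin{proof}[Proof of (ii)]
We realize the toy model of the introduction, a phase transition of the type studied in \cite{dawson}. Choose a Lipschitz function $0\leq w_0\leq w$, supported in some $[-R,R]$, with $\theta=\int w_0/b_2^2>2$. Let $S(y)=y/(2R)$ on $[-R,R]$ and $S(y)=\pm\frac12$ for $\pm y\geq R$. Put $b_1(x,y)=w_0(x)S(y)$ and $\varphi=S$.

Start from $b_0(x)=-Mx$, with $M$ so large that $2xb_0(x)+b_2(x)^2\leq-x^2$ for large $|x|$. Add $\frac12b_2^2V'$ to $b_0$, where $V$ is a sum of two smooth bumps supported in $(R,R+1)$ and $(-R-1,-R)$. This multiplies $m$ by $e^V$. The heights of the bumps can be chosen so that $(-\infty,-R]$ and $[R,\infty)$ have the same, arbitrarily large, mass. As this mass tends to infinity,
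\[
\Phi(a):=\int S\,d\pi[aw_0]\longrightarrow\tfrac12\tanh(\theta a),\qquad|a|\leq\tfrac12 .
\]
Since $\theta>2$, we can fix the bumps and $a_0\in(0,\frac12)$ so that $\Phi(a_0)>a_0$ and $\Phi(-a_0)<-a_0$. The function $\Phi$ is continuous and $|\Phi|\leq\frac12$. It therefore has fixed points $a_+>a_0$ and $a_-<-a_0$. The laws $\pi[a_\pm w_0]$ are stationary for \eqref{limit}, with $\E S(\bar X^j_t)=a_\pm$.

For fixed $N$, system \eqref{particles} is locally elliptic and has the Lyapunov function $\sum_jx_j^2$. It is thus ergodic \cite[Chapter 4]{khas}, and $\E S(X^j_t)$ tends as $t\to\infty$ to a limit $c_N$ independent of $\mu_0$. For at least one sign, $|c_N-a_\pm|\geq a_0$ for infinitely many $N$. Take $\mu_0=\pi[a_\pm w_0]$ with that sign.
\end{proof}

\section{Application}\label{sec application}

Let $S(x)=1/(1+e^{-x})$, and consider the following network of Wilson--Cowan type \cite{wc}:
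\[
dV^j_t=\Big(b(V^j_t)+\frac1N\sum_{k=1}^NJ(V^j_t)S(V^k_t)\Big)dt+\sigma\,dW^j_t .
\]
Here $V^j_t$ is a membrane potential, $S(V^j_t)$ is the firing rate, and $\sigma>0$. The synaptic weight $J$ is locally Lipschitz and integrable, and may change sign. The drift $b$ is any locally Lipschitz function for which the uncoupled equation does not explode.

Assumption \ref{A1} holds with $b_0=b+J/2$ and $b_1(x,y)=J(x)(S(y)-\frac12)$. Indeed, adding an integrable drift affects neither explosion nor positive recurrence. We find
\[
\theta=\sigma^{-2}\int_\R|J(x)|\,dx .
\]
If $\int|J|\leq\theta_0\sigma^2$, then Theorem \ref{main} applies. For the metric $h(x,y)=|S(x)-S(y)|$ it gives
\[
\sup_{t\geq0}\E\big[h(V^j_t,\bar V^j_t)\big]\leq CN^{-1/2},\qquad
\sup_{t\geq0}\big\|\mathrm{Law}(V^j_t)-\mathrm{Law}(\bar V^j_t)\big\|_{TV}\leq CN^{-1},
\]
with the same $C$ for every such $b$. Three cases illustrate this.

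For a bistable neuron, $b(x)=\alpha(x-x^3)$ with $\alpha>0$, neither the admissible coupling nor the error depends on $\alpha$. For the same drift, the coupling allowed in \cite[Example 2.13]{lwz}, where the interaction is bilinear, is exponentially small in $\alpha$.

For a perfect integrator, $b=0$, the isolated neuron is null recurrent. There is no equilibrium to relax to, and every neuron keeps returning to the region where $J\neq0$.

If $b$ is known only on a bounded interval, the estimates hold for every locally Lipschitz, non-explosive extension to $\R$. This gives, for weak integrable synaptic weights, the modelling freedom sought in \cite{smt}.

When $b$ and $J$ are globally Lipschitz and the uncoupled neuron is positive recurrent, Theorem \ref{sharp}(i) gives uniform convergence, without a rate, in the whole range $\int|J|\leq2\sigma^2$. Our results do not cover a non-integrable weight or a time-dependent input current, both of which appear in the example of \cite{smt}. By Theorem \ref{sharp}(ii), a non-integrable bound on the interaction, however small, cannot suffice without some information on the internal dynamics.

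\end{document}
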